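\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Zero-Action Vetoes Identify Decoupled Dynamics under Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intervention-aware dynamics decoupling (IADD) models a transition as an action intervention followed by action-free evolution. It anchors the two stages by randomly replacing proposed actions with a zero action, an operation we call a veto. However, its analysis covers only confounding by the observed state. We ask whether vetoes also remove hidden confounding, although they never force a nonzero action. We show that they do, provided that the vetoed proposal is logged and the evolution is injective in the noise. For every such system whose zero-action kernel is H\"older continuous, and for almost every behavior policy, the data identify the interventional transition kernel. Actions may be continuous, the noise may have any dimension, and neither additivity nor monotonicity is assumed. The proof rests on a conservation law for $f$-divergences, which also gives a $\sqrt n$-consistent estimator of the post-intervention state under further regularity conditions. We prove that exceptional policies exist and that injectivity cannot be dropped. The log is redundant with two actions, but with three actions identification can fail without it on an open set of policies.
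\end{abstract}

\section{Introduction}

Model-based reinforcement learning improves a policy by asking a learned model what other actions would have done \cite{janner}. The model must therefore describe interventions. With this aim, Liang et al.\ \cite{iadd} proposed IADD, in which an action first moves the state to an unobserved post-intervention state, and the environment then evolves without further reference to the action. A zero action leaves the state in place. To collect zero-action data, their agent discards its proposed action with probability $\lambda_0$ and executes the zero action instead. We call this a \emph{veto}.

The confounder in \cite{iadd} is the position of a car, which is recorded. Suppose instead that a human drives the car and reacts to gusts and slippery patches that no sensor records. The same disturbance then affects both the action and the next state. The observed effect of braking differs from its causal effect, however much data we collect. This raises the question studied here: \emph{can we learn the effect of every action if our only experiment is to do nothing at random?}

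Two difficulties arise. First, a veto compares an action with the zero action only on the occasions when that action was proposed. It does not show what the action would have done on other occasions. Second, we cannot find the post-intervention state by looking for a state whose zero-action outcomes have the same distribution, because the policy has selected the noise in an unknown, state-dependent way.

Our approach is to measure that selection. At the current state, we compare the vetoed steps on which a given action was proposed with all vetoed steps. If the evolution is injective in the noise, every $f$-divergence between these two laws depends only on how the noise was selected. The same divergences must then separate the executed outcomes from the zero-action outcomes at the true post-intervention state. This gives infinitely many equations for one finite-dimensional unknown. We prove that they almost never have a false solution.

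This work makes four contributions:
\begin{enumerate}
\item We derive a conservation law that constrains the post-intervention state under arbitrary selection on the noise (Theorem~\ref{thm:cons}).
\item We prove that it identifies the interventional kernel for almost every behavior policy, with no genericity assumption on the dynamics (Theorem~\ref{thm:ident}).
\item We give a stability bound and an asymptotically normal estimator, whose variance depends explicitly on the zero-action ratio (Theorem~\ref{thm:est}).
\item We show that the conclusion can fail for exceptional policies, without the log of vetoed proposals, and without injectivity (Section~\ref{sec:abl}).
\end{enumerate}

\section{Related Work}

Our work connects confounded reinforcement learning with the identification of nonseparable models. Under hidden confounding, policy values can be bounded by sensitivity analysis \cite{kallus} or identified from proxies \cite{tennenholtz}. Liao et al.\ \cite{liao} identify the dynamics from an instrument when the confounder is additive and is redrawn at each step. They leave nonadditive dynamics open. We treat nonadditive dynamics of the two-stage form. Recording an intended action before overriding it is an idea of Bareinboim, Forney, and Pearl \cite{bareinboim}, whose learner may substitute any action. Here only the zero action is ever substituted.

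The closest identification arguments concern weakly separable models. Vytlacil and Yildiz \cite{vytlacil} find a covariate shift that reproduces the effect of a treatment. Chen, Khan, and Tang \cite{chen} extend this to several indices by matching outcome distributions. Our search for a post-intervention state follows their matching idea. They do not need injectivity, but they assume a binary treatment selected by a scalar threshold, so that the same selected noise law recurs at different covariate values. We allow any action space, and the selection may change arbitrarily with the state. We therefore match laws of likelihood ratios.

Discrete instruments identify nonseparable models with scalar noise and monotone equations \cite{torgovitsky,dhault}. The instrumental-variable result for bijective causal models in \cite{nasr} is also scalar. The multivariate results of \cite{gunsilius,kono} use optimal-transport forms of monotonicity. Changes-in-changes \cite{athey} relates four distributions, as we do, but uses monotonicity to compute one from the other three. These methods recover a map between outcomes, whereas we identify the kernel without recovering such a map. Our assumptions are not nested with theirs: we use the two-stage structure and the logged proposal in place of shape restrictions.

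Three tools are borrowed. The invariance of $f$-divergences is classical \cite{csiszar}. The dimension count in Lemma~\ref{lem:null} follows the prevalence method of Sauer, Yorke, and Casdagli \cite{sauer}. Our estimator uses the usual one-step correction for divergences \cite{kandasamy}.

\section{Background}

The state space $\mathcal S$ is a second-countable smooth manifold of dimension $d$, such as $\R^d$. The action space $\mathcal A$ has a $\sigma$-finite reference measure $da$ and a zero action $a_0$. The outcome $Y\in\mathcal Y$ is the next state, possibly together with the reward. At each step, noise $\varepsilon\sim\mu$ is drawn from a space $\Omega$, independently of the past. All spaces are standard Borel and all maps are Borel. Executing $a$ at $s$ gives
\begin{equation}\label{eq:model}
Y=F_{T(s,a)}(\varepsilon),\qquad T(s,a_0)=s .
\end{equation}
In the notation of \cite{iadd}, $T=p_{\mathrm{act},o}$, $F=p_{\mathrm{env}}$, and the latent block is the noise itself. Some restriction of that block is necessary. If it could depend freely on $(s,a)$, it could carry the whole outcome and leave $T$ arbitrary.

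Write $P_x=(F_x)_\#\mu$ for the zero-action kernel at $x$. Our target is the interventional kernel
\[
P\bigl(Y\in\cdot\mid s,\mathrm{do}(a)\bigr)=P_{T(s,a)} .
\]

The behavior policy proposes an action with unknown density $\pi_\beta(a\mid s,\varepsilon)$. Its dependence on $\varepsilon$ is the hidden confounding. An independent coin vetoes the proposal with probability $\lambda_0\in(0,1)$. The \emph{logged record} consists of the state, the proposal, the coin, and the outcome. The \emph{unlogged record} omits the proposal on vetoed steps.

Let $c(s,a)=\int\pi_\beta(a\mid s,\varepsilon)\,d\mu(\varepsilon)$. A \emph{context} is a pair $(s,a)$ with $0<c(s,a)<\infty$. Given the context, the noise has density $r_{s,a}=\pi_\beta(a\mid s,\cdot)/c(s,a)$ with respect to $\mu$. The vetoed and executed outcomes therefore have laws
\begin{equation}\label{eq:laws}
V_{s,a}=(F_s)_\#(r_{s,a}\mu),\qquad E_{s,a}=(F_{T(s,a)})_\#(r_{s,a}\mu).
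\end{equation}
Pooling all vetoed steps at a state $x$ gives $P_x$. As in \cite{iadd}, we need zero-action coverage, and we treat $P_x$ as observed for every $x$.

Two models are \emph{observationally equivalent} if they give the same law of the logged record at every state. They may have different noise spaces and different policies. Bars denote the alternative model, and $\|\cdot\|_1$ is the total variation norm.

\section{Methodology}

We first identify the kernel in the population and then turn to finite samples.

\subsection{Addressing Hidden Confounding}

Let $\mathcal F=C_c^\infty(0,\infty)$, with each function extended by zero to $0$ and $\infty$. For $f\in\mathcal F$ and finite measures $E$ and $P$, define
\[
D_f(E\|P)=\int f\!\left(\frac{dE}{dP}\right)dP ,
\]
where $dE/dP$ is the density of the absolutely continuous part of $E$. We call $D_f$ an $f$-divergence although $f$ is not convex. Together, these numbers encode the law of the likelihood ratio. Define the \emph{matching set}
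\[
\mathcal M(s,a)=\bigl\{x\in\mathcal S:\ D_f(E_{s,a}\|P_x)=D_f(V_{s,a}\|P_s)\ \text{ for all }f\in\mathcal F\bigr\}.
\]
It is determined by the law of the logged records.

\begin{theorem}\label{thm:cons}
\textbf{(Conservation of Divergences.)} Suppose the following condition holds:
\begin{itemize}
\item A1 (\underline{Injectivity in the noise}): For each $x$, the map $F_x$ is injective.
\end{itemize}
Then $T(s,a)\in\mathcal M(s,a)$ for every behavior policy and every context.
\end{theorem}

Condition A1 holds for additive noise and for conditional normalizing flows. It is weaker than the joint injectivity in $(x,\varepsilon)$ assumed in \cite{iadd}, under which a single outcome determines the post-intervention state. In particular, A1 allows all the $P_x$ to have the same support.

To show that the matching set has no false members, we need a notion of a typical policy. Let the policy read the noise through a sensor $U=u(\varepsilon)$ with law $\mu_U$. The sensor may reveal all of $\varepsilon$ or only part of it. We consider
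\begin{equation}\label{eq:policy}
\pi_\beta(a\mid s,\varepsilon)=\Pi\bigl(a\mid s,U,W(U)\bigr),\qquad W=\sum_{j\ge1}\xi_jh_j ,
\end{equation}
where the real-valued random function $W$ is drawn once, before any data are collected. ``Almost every policy'' means almost every coefficient sequence $\xi$. We impose two conditions:
\begin{itemize}
\item B1 (\underline{Rich perturbation}): The law $\mu_U$ has no atoms. The $h_j$ are bounded, nonzero, and span a dense subspace of $L^2(\mu_U)$. The $\xi_j$ are independent, have Lebesgue densities, and satisfy $\sum_j|\xi_j|\,\|h_j\|_\infty<\infty$ almost surely.
\item B2 (\underline{Responsive policy}): The density $\Pi(a\mid s,u,w)$ is positive and continuously differentiable in $w$. For each $(s,a)$, both $\Pi$ and $\partial_w\Pi$ are bounded over all $u$ and bounded sets of $w$. For each $(s,a,u)$, we have $\partial_w\Pi\ne0$ for Lebesgue-almost every $w$.
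\end{itemize}
For example, take any softmax policy and add $w$ to one logit. Or take any Gaussian policy with fixed covariance and shift its mean by $w$ in a fixed direction. For a Euclidean sensor, $W$ can be smooth and as small as we like. The learner does not need to know $u$, $\Pi$, or $W$.

\begin{theorem}\label{thm:ident}
\textbf{(Identifiability of the Interventional Kernel.)} Consider any dynamics \eqref{eq:model} satisfying A1 and the following condition:
\begin{itemize}
\item A2 (\underline{Continuity}): The map $x\mapsto P_x$ is locally H\"older continuous in total variation.
\end{itemize}
Under B1 and B2, for each context and almost every policy,
\begin{equation}\label{eq:match}
\mathcal M(s,a)=\{x:\ P_x=P_{T(s,a)}\}.
\end{equation}
Consequently, fix any state distribution $\rho$. For almost every policy, every observationally equivalent model satisfying A1 has
\[
\bar P_{\bar T(s,a)}=P_{T(s,a)}\qquad\text{for $(\rho\otimes da)$-almost every }(s,a).
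\]
If $x\mapsto P_x$ is injective, then also $\bar T=T$ almost everywhere.
\end{theorem}

The alternative model need not be continuous, and its policy need not have the form \eqref{eq:policy}. Condition B2 is needed only at the contexts under consideration. The confounding may be arbitrarily strong. The conclusion can also be checked from the law of the data: by Theorem~\ref{thm:cons}, the kernel is identified whenever all members of $\mathcal M(s,a)$ have the same $P_x$.

For a discrete sensor, which B1 excludes, smoothness removes the exceptional set altogether.

\begin{proposition}\label{prop:disc}
Assume A1. Suppose that $\mathcal Y$ is a connected smooth manifold and each $P_x$ has a positive $C^1$ density. Then \eqref{eq:match} holds whenever $\pi_\beta(a\mid s,\cdot)$ is positive and takes countably many values.
\end{proposition}

The proofs are in Appendices~\ref{app:cons} and~\ref{app:ident}.

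\subsection{Addressing Estimation Error}

Take $\mathcal S=\R^d$, fix a context, and drop its subscripts. Let $x_0=T(s,a)$ lie in the interior of a compact convex set $K$. We assume:
\begin{itemize}
\item C1 (\underline{Regularity}): The $P_x$ have positive densities $p_x$ with respect to a measure $\nu$, and $x\mapsto P_x$ is injective on $K$. The map $x\mapsto p_x\in L^1(\nu)$ is differentiable at $x_0$, with derivative $\sigma p_{x_0}$. On $K$ we have $|\log p_x-\log p_{x'}|\le m|x-x'|$ for some $m\in L^2(P_{x_0})$.
\item C2 (\underline{Informative sensor}): For each unit vector $z$, the function $\sigma_z(U)=\mathbb E[z^\top\sigma(F_{x_0}(\varepsilon))\mid U]$ is not almost surely zero.
\end{itemize}
When $U=\varepsilon$, condition C2 says that the Fisher information is nonsingular.

Fix a dense sequence $f_1,f_2,\dots$ in $\mathcal F$. Put $f=(f_1,\dots,f_k)$ and $g(t)=f(t)-tf'(t)$, and define
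\[
\Delta(x)=D_f(E\|P_x)-D_f(V\|P_s)\in\R^k .
\]
Suppose the zero-action kernel is known and we have $n$ independent records at this context. Let $E_n$ and $V_n$ be the empirical laws of the executed and vetoed outcomes. Let $\hat e$ and $\hat v$ be estimates of the densities $e$ and $v$ of $E$ and $V$, computed from independent data. Our estimator $\hat x$ minimizes over $K$ the norm of
\[
\hat\Delta(x)=\int g\Bigl(\frac{\hat e}{p_x}\Bigr)dP_x+\int f'\Bigl(\frac{\hat e}{p_x}\Bigr)dE_n
-\int g\Bigl(\frac{\hat v}{p_s}\Bigr)dP_s-\int f'\Bigl(\frac{\hat v}{p_s}\Bigr)dV_n .
\]

\begin{theorem}\label{thm:est}
\textbf{(Stability and Asymptotic Normality.)} Assume A1, A2, B1, B2, C1, and C2. For almost every policy and all sufficiently large $k$, the Jacobian $J$ of $\Delta$ at $x_0$ has rank $d$, and the following hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for any probability measures $\tilde E,\tilde V,\tilde P_x$, every minimizer $\tilde x\in K$ of $|D_f(\tilde E\|\tilde P_x)-D_f(\tilde V\|\tilde P_s)|$ satisfies
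\[
|\tilde x-x_0|\le C\Bigl(\|\tilde E-E\|_1+\|\tilde V-V\|_1+\sup_{x\in K\cup\{s\}}\|\tilde P_x-P_x\|_1\Bigr).
\]
\item[(ii)] If $\hat e$ and $\hat v$ have Hellinger error $o_P(n^{-1/4})$, then
\[
\sqrt n\,(\hat x-x_0)\ \Rightarrow\ \mathcal N\Bigl(0,\ \frac{J^+\Lambda (J^+)^\top}{\lambda_0(1-\lambda_0)}\Bigr),
\]
where $J^+=(J^\top J)^{-1}J^\top$ and $\Lambda$ is the covariance of $f'(e/p_{x_0})$ under $E$.
\end{enumerate}
\end{theorem}

Part (i) transfers any total variation rate for the observable kernels to the post-intervention state. It applies when the zero-action kernel must also be learned. Part (ii) shows that, when that kernel is known, the unknown selection does not prevent the parametric rate. The variance of this estimator is smallest at $\lambda_0=1/2$, because conservation makes the vetoed and executed samples equally noisy. The proof is in Appendix~\ref{app:est}.

\section{Theoretical Ablations}\label{sec:abl}

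We examine the ingredients of Theorem~\ref{thm:ident} through three questions.
\textbf{Q1.} Does identification hold for every policy?
\textbf{Q2.} Must the vetoed proposal be logged?
\textbf{Q3.} Is injectivity in the noise needed?

\textbf{Exceptional Policies Exist (Q1).}
Let $s\in\R^3$, $a=(a^{(1)},a^{(2)})\in\R^2$, and $\varepsilon\sim\mathcal N(0,I_3)$. Set
\[
F_x(\varepsilon)=x+\varepsilon,\qquad T(s,a)=s+(0,0,a^{(1)}),\qquad \pi_\beta(\cdot\mid s,\varepsilon)=\mathcal N((\varepsilon_1,\varepsilon_2),I_2).
\]
Given the proposal, $\varepsilon\sim\mathcal N(m_a,\Sigma)$, where $m_a=(a/2,0)$ and $\Sigma=\mathrm{diag}(\frac12,\frac12,1)$. Let $R_t$ rotate the first two coordinates by the angle $t$, and define
\[
\bar F_x(\varepsilon)=x+R_{x_3}\varepsilon,\qquad
\bar\pi_\beta(a\mid s,\varepsilon)=\pi_\beta(a\mid s,R_{s_3}\varepsilon),\qquad
\bar T=T+m_a-R_{a^{(1)}}m_a .
\]
Both models are anchored and satisfy A1. Since $R_t$ commutes with $\Sigma$, both give the proposal law $\mathcal N(0,2I_2)$ and
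\[
V_{s,a}=\mathcal N(s+m_a,\Sigma),\qquad E_{s,a}=\mathcal N(T(s,a)+m_a,\Sigma).
\]
Their interventional kernels $\mathcal N(T,I_3)$ and $\mathcal N(\bar T,I_3)$ differ for almost every action. By Theorem~\ref{thm:ident}, an arbitrarily small random change of the policy mean removes this ambiguity.

\textbf{The Log and Injectivity Are Both Needed (Q2, Q3).}
With two actions $\{0,1\}$ and $a_0=0$, the log is redundant. Indeed, $V_{s,0}=E_{s,0}$ and $c(s,1)V_{s,1}=P_s-c(s,0)E_{s,0}$.

With three actions, the unlogged record shows only that three likelihood ratios can be coupled to have a constant weighted sum. This is a joint mixability condition \cite{wang}, and we show that it survives small changes of $T$. Let $\mathcal S=\mathcal Y=\Omega$ be the unit sphere $\mathbb S^d$ with $d\ge2$. Let $\mathcal A=\{0,1,2\}$ with $a_0=0$, and write $T_a=T(\cdot,a)$. Call a model \emph{smooth} if $T$, $F$, $\pi_\beta$, and the density of $\mu$ are smooth, the last two are positive, and each $F_x$ is a diffeomorphism. Fix unit vectors $b_0,b_1,b_2\in\R^{d+1}$ with sum zero.

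\begin{theorem}\label{thm:neg}
\textbf{(Non-identifiability without the Log or without Injectivity.)} Consider any smooth model and open set $\mathcal S_0$ such that:
\begin{itemize}
\item D1 (\underline{Distinct destinations}): On $\mathcal S_0$, the maps $T_0,T_1,T_2$ are embeddings with disjoint images.
\item D2 (\underline{Local confounding}): The policy ignores the noise outside $\mathcal S_0$. At some $s_0\in\mathcal S_0$, it is sufficiently $C^2$-close to $\frac13+\frac16\langle b_a,\varepsilon\rangle$.
\end{itemize}
Then $s_0$ has a compact neighborhood $N\subset\mathcal S_0$ with the following property. Every smooth anchored $\bar T$ that equals $T$ outside $N$ and is sufficiently $C^1$-close to $T$ occurs in
\begin{enumerate}
\item[(i)] a smooth model with the same law of unlogged records, and
\item[(ii)] a model, not required to satisfy A1, with the same law of logged records.
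\end{enumerate}
\end{theorem}

The interventional kernel changes with $\bar T$ whenever $x\mapsto P_x$ is injective. This is so for uniform $\mu$ and $F_x(\varepsilon)=(\varepsilon+x/2)/|\varepsilon+x/2|$. Condition D2 persists when a small smooth $W$ is added to one logit near $s_0$. For these perturbed systems, the kernel near $s_0$ is almost surely identified with the log and is never identified without it. The proof is in Appendix~\ref{app:neg}.

\section{Conclusion}

Random zero actions were introduced to fix the coordinates of a two-stage dynamics model. We have shown that, when the discarded proposal is recorded, they also remove hidden confounding for almost every behavior policy. The result requires zero-action coverage, noise that is redrawn at each step, and an evolution that is injective in that noise. It identifies interventional laws and makes no claim about the counterfactual outcome of an individual step. Confounders that persist over time are outside its scope.

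\appendices

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}

\begin{proof}
An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Cor.~15.2]{kechris}. Hence, for each $x$, the measure $(F_x)_\#(r_{s,a}\mu)$ has density $r_{s,a}\circ F_x^{-1}$ with respect to $P_x$. Taking $x=T(s,a)$ and $x=s$ gives
\[
D_f(E_{s,a}\|P_{T(s,a)})=\int f(r_{s,a})\,d\mu=D_f(V_{s,a}\|P_s).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:ident} and Proposition \ref{prop:disc}}\label{app:ident}

Let $\Xi$ be the separable Banach space of sequences with finite norm $\sum_j|\xi_j|\,\|h_j\|_\infty$. We use three lemmas. The first says that an overdetermined system almost never has a solution.

\begin{lemma}\label{lem:null}
Let $Z\subset\R^d$ be locally compact, and let $\Psi_f:Z\times\Xi\to\R$ be continuous for each $f\in\mathcal F$. Suppose each $\Psi_f$ is locally $\alpha$-H\"older in $z$, uniformly in $\xi$, and has jointly continuous partial derivatives $\partial_{\xi_j}\Psi_f$. Call $(z,\xi)$ regular if the sequences $(\partial_{\xi_j}\Psi_f(z,\xi))_{j\ge1}$, $f\in\mathcal F$, span an infinite-dimensional space. Then, for almost every $\xi$, no regular point $(z,\xi)$ is a common zero of all the $\Psi_f$.
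\end{lemma}

\begin{proof}
Fix an integer $k>d/\alpha$ and a regular point. Choose $k$ of the functions, forming a vector $\Psi$, and $k$ coordinates $\theta$ of $\xi=(\theta,\xi')$, such that $\partial_\theta\Psi$ is invertible at this point. Let $2\gamma$ be its least singular value. Take a neighborhood $Z'\times B$, with $Z'$ compact and $B$ a closed ball, on which the H\"older bound holds and $\partial_\theta\Psi$ stays within $\gamma$ of that matrix in operator norm.

If $(z,\theta,\xi')$ and $(\tilde z,\tilde\theta,\xi')$ are zeros of $\Psi$ in this neighborhood, then
\[
\gamma|\theta-\tilde\theta|\le|\Psi(z,\theta,\xi')-\Psi(z,\tilde\theta,\xi')|
=|\Psi(\tilde z,\tilde\theta,\xi')-\Psi(z,\tilde\theta,\xi')|\le C|z-\tilde z|^\alpha .
\]
For fixed $\xi'$, the values of $\theta$ at such zeros thus form an $\alpha$-H\"older image of a subset of $\R^d$. This image has Hausdorff dimension at most $d/\alpha<k$, so it is Lebesgue null.

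The projection of these zeros to $\Xi$ is closed. Since $\theta$ has a density and is independent of $\xi'$, Fubini's theorem shows that the projection has probability zero. Countably many such neighborhoods cover all regular points.
\end{proof}

Fix a context and write
\[
\ell(u)=\Pi(a\mid s,u,W(u)),\qquad \dot\ell(u)=\partial_w\Pi(a\mid s,u,W(u)).
\]
We also regard functions of $u$ as functions of $\varepsilon$.

\begin{lemma}\label{lem:atom}
For almost every $\xi$, the variable $\ell(U)$ has no atoms and $\dot\ell\ne0$ holds $\mu_U$-almost everywhere.
\end{lemma}

\begin{proof}
Let $\iota$ be a Borel injection of the sensor space into $[0,1]$. By B1, there is a set of full $\mu_U$-measure on which both $1$ and $\iota$ are pointwise limits of linear combinations of the $h_j$. Take $u\ne u'$ in this set. If $t\,h_j(u)+t'h_j(u')=0$ for all $j$, then $t+t'=0$ and $t\,\iota(u)+t'\iota(u')=0$, so $t=t'=0$. The sequences $(h_j(u))_j$ and $(h_j(u'))_j$ are therefore linearly independent. Conditioning on all but two suitable coefficients shows that $(W(u),W(u'))$ has a Lebesgue density.

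The derivative of a $C^1$ function vanishes almost everywhere on each of its level sets. By B2, every level set of $w\mapsto\Pi(a\mid s,u,w)$ is thus null. Hence $\ell(u)\ne\ell(u')$ and $\dot\ell(u)\ne0$ for almost every $\xi$. Since $\mu_U$ has no atoms, this applies to $(\mu_U\otimes\mu_U)$-almost every pair. Fubini's theorem gives both claims.
\end{proof}

The next lemma shows that a false candidate must satisfy infinitely many independent constraints.

\begin{lemma}\label{lem:rank}
Suppose that $\ell(U)$ is positive and has no atoms. Let $q\ge0$ be a function on $\Omega$ that is not $\mu$-almost surely equal to $1$. Then the functions
\[
\mathbb E[f'(\ell/q)\mid U]-f'(\ell),\qquad f\in\mathcal F,
\]
span an infinite-dimensional subspace of $L^2(\mu_U)$.
\end{lemma}

\begin{proof}
Let $K_u$ be the conditional law of $\ell/q$ given $U=u$, restricted to $(0,\infty)$. Put $\kappa_u=K_u-\delta_{\ell(u)}$. The operator $(A\varphi)(u)=\int\varphi\,d\kappa_u$ is bounded from $C_0(0,\infty)$ to $L^2(\mu_U)$.

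Suppose the span is finite-dimensional. The derivatives $f'$ form a subspace of codimension one in $\mathcal F$, and $\mathcal F$ is dense in $C_0(0,\infty)$. So $A$ has finite rank. By the Riesz representation theorem, there are finitely many functions $\beta_i$ and finite signed measures $m_i$ such that $A\varphi=\sum_i\beta_i\int\varphi\,dm_i$. Testing on a countable dense set of $\varphi$ gives
\[
\kappa_u=\sum_i\beta_i(u)\,m_i\qquad\text{for almost every }u .
\]
The $m_i$ have only countably many atoms, and $\ell(U)$ avoids them almost surely. Hence $\kappa_u(\{\ell(u)\})=0$, that is, $K_u(\{\ell(u)\})=1$, for almost every $u$. This says that $\ell/q=\ell$ almost surely, which contradicts the assumption on $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Fix a context and put $x_0=T(s,a)$. By Theorem~\ref{thm:cons}, every $x$ with $P_x=P_{x_0}$ belongs to $\mathcal M(s,a)$. The remaining states form an open set. We cover it by countably many coordinate charts and work in one chart $Z$.

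Let $q_x=(dP_x/dP_{x_0})\circ F_{x_0}$. Taking the absolutely continuous part of a signed measure is linear and does not increase its norm, so
\[
\|q_x-q_{x'}\|_{L^1(\mu)}\le\|P_x-P_{x'}\|_1 .
\]
If $q_x=1$ almost surely, then $P_x=P_{x_0}$. This does not happen for $x\in Z$.

The class $\mathcal F$ is invariant under rescaling of the argument. We may therefore multiply $E$ and $V$ by $c=c(s,a)$ in the definition of $\mathcal M(s,a)$. We have $cE=(F_{x_0})_\#(\ell\mu)$, and the part of $P_x$ singular to $P_{x_0}$ contributes nothing to $D_f(cE\|P_x)$ because $f(0)=0$. Thus $x\in\mathcal M(s,a)$ if and only if
\[
\Psi_f(x,\xi):=\int\bigl[q_xf(\ell/q_x)-f(\ell)\bigr]d\mu=0\qquad\text{for all }f\in\mathcal F .
\]

The function $\phi(e,p)=pf(e/p)$, with $\phi(e,0)=0$, is Lipschitz on $[0,\infty)^2$. Indeed, its partial derivatives $f'(e/p)$ and $g(e/p)$ are bounded, where $g(t)=f(t)-tf'(t)$. By A2 and B2, $\Psi_f$ is therefore continuous, and it is locally H\"older in $x$ uniformly in $\xi$. Condition B2 also permits differentiation under the integral:
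\[
\partial_{\xi_j}\Psi_f=\int\bigl[f'(\ell/q_x)-f'(\ell)\bigr]\dot\ell\,h_j\,d\mu
=\int\bigl(\mathbb E[f'(\ell/q_x)\mid U]-f'(\ell)\bigr)\dot\ell\,h_j\,d\mu_U .
\]
This is jointly continuous in $(x,\xi)$. To see this, pass from any convergent sequence to a subsequence along which $q_x$ converges almost surely, and use $\ell>0$ and dominated convergence.

Now take $\xi$ as in Lemma~\ref{lem:atom}. Multiplication by $\dot\ell$ is injective on $L^2(\mu_U)$, and the $h_j$ span a dense subspace. Lemma~\ref{lem:rank} then shows that $(x,\xi)$ is regular for every $x\in Z$. By Lemma~\ref{lem:null}, almost surely no $x\in Z$ lies in $\mathcal M(s,a)$. This proves \eqref{eq:match}.

Radon--Nikodym derivatives of Borel kernels have jointly Borel versions, and countably many $f$ suffice to define $\mathcal M$. The set of $(\xi,s,a)$ for which \eqref{eq:match} fails is thus a projection of a Borel set, and so it is universally measurable. By Fubini's theorem, for almost every policy, \eqref{eq:match} holds at $(\rho\otimes da)$-almost every context.

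An observationally equivalent model has $\bar P_x=P_x$ for all $x$, and it has the same matching set at almost every context. If it satisfies A1, Theorem~\ref{thm:cons} places $\bar T(s,a)$ in that set. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
Let $x_0=T(s,a)$ and $x\in\mathcal M(s,a)$. The measures $E$, $P_x$, and $P_{x_0}$ are equivalent. Under $P_x$, the ratio $dE/dP_x$ has the same law as $r_{s,a}$ under $\mu$. It therefore takes countably many values outside a null set, as does $dE/dP_{x_0}$. The same is then true of their quotient $p_x/p_{x_0}$, which is a $C^1$ function. Its gradient vanishes almost everywhere on each level set, and hence everywhere by continuity. Since $\mathcal Y$ is connected, the quotient is constant, so $P_x=P_{x_0}$. The reverse inclusion follows from Theorem~\ref{thm:cons}.
\end{proof}

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

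\begin{proof}
\emph{Rank of the Jacobian.} With $\phi$ as above, $D_f(E\|P_x)=\int\phi(e,p_x)\,d\nu$. Since $\Delta(x_0)=0$,
\[
\Delta(x)=\int(p_x-p_{x_0})\int_0^1g\Bigl(\frac{e}{p_{x_0}+t(p_x-p_{x_0})}\Bigr)dt\,d\nu .
\]
As $x\to x_0$, the inner integral converges boundedly to $g(e/p_{x_0})$. By C1, $\Delta$ is differentiable at $x_0$, and $Jz=\int g(r_{s,a})\,\sigma_z\,d\mu$. Condition C1 also gives $|z^\top\sigma|\le m$ for unit $z$, so $\sigma_z\in L^2(\mu_U)$.

For scalar $f\in\mathcal F$ and $z$ in the unit sphere, apply Lemma~\ref{lem:null} to $\Psi_f(z,\xi)=\int g(\ell)\,\sigma_z\,d\mu_U$. Its derivatives are
\[
\partial_{\xi_j}\Psi_f=-\int\ell f''(\ell)\,\sigma_z\,\dot\ell\,h_j\,d\mu_U .
\]
Take $\xi$ as in Lemma~\ref{lem:atom}. By C2, the law of $\ell$ on the event $\{\sigma_z\ne0\}$ is a nonzero measure without atoms, so its support is infinite. We can choose arbitrarily many $f$ with disjoint supports, each with $f''\ne0$ at a point of that support. The resulting functions $\ell f''(\ell)\sigma_z\dot\ell$ are linearly independent, so $(z,\xi)$ is regular.

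Almost surely, then, each $z$ has some $f$ with $\Psi_f(z,\xi)\ne0$. Since $\mathcal F$ is scale invariant, the same holds with $r_{s,a}$ in place of $\ell$. By density, $f$ can be taken among the $f_i$. The null spaces of $J$ decrease with $k$ and have trivial intersection. Hence $J$ has rank $d$ for large $k$.

\emph{Proof of (i).} The rank condition bounds $|\Delta(x)|$ below by a multiple of $|x-x_0|$ on an open neighborhood of $x_0$, and increasing $k$ preserves this bound. At every other point of $K$, Theorem~\ref{thm:ident} provides an $f_i$ whose matching equation fails. By continuity and compactness, for all large $k$ there is $\gamma>0$ such that
\begin{equation}\label{eq:lower}
|\Delta(x)|\ge\gamma|x-x_0|\qquad\text{for all }x\in K .
\end{equation}
If $\tilde x$ minimizes the norm of any function $\tilde\Delta$ on $K$, then $|\Delta(\tilde x)|\le2\sup_K|\tilde\Delta-\Delta|$. Part (i) now follows from \eqref{eq:lower} and the Lipschitz property of $\phi$.

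\emph{Proof of (ii).} The first two terms of $\hat\Delta(x)$ sum to
\[
D_f(E\|P_x)+\int f'(\hat e/p_x)\,d(E_n-E)+\int\bigl[\phi(\hat e,p_x)+f'(\hat e/p_x)(e-\hat e)-\phi(e,p_x)\bigr]d\nu .
\]
The last integrand is at most $C|e-\hat e|$ in norm. Since $|\partial_e^2\phi|\le C/e$, it is also at most $C(e-\hat e)^2/\min(e,\hat e)$. Use the second bound when $e/\hat e\in[\frac12,2]$ and the first otherwise. This bounds the integrand by $C'(\sqrt e-\sqrt{\hat e})^2$, so the last integral is $o_P(n^{-1/2})$ uniformly in $x$.

Condition on the pilot estimates and the coins. The map $x\mapsto f'(\hat e/p_x)$ is $Cm$-Lipschitz, and $m\in L^2(E)$ because $e/p_{x_0}$ is bounded. For such a class, the bracketing maximal inequality \cite[Ex.~19.7 and Cor.~19.35]{vaart} gives
\[
\mathbb E\sup_{x\in K,\,|x-x_0|\le\delta}\Bigl|\int\bigl[f'(\hat e/p_x)-f'(\hat e/p_{x_0})\bigr]d(E_n-E)\Bigr|\le\frac{C\delta}{\sqrt{n_E}} ,
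\]
where $n_E$ is the number of executed records. Moreover,
\[
\int|f'(\hat e/p_{x_0})-f'(e/p_{x_0})|^2\,dE\le C\int|\hat e-e|\,d\nu=o_P(1).
\]
The vetoed terms are handled in the same way. We obtain $\hat\Delta(x)=\Delta(x)+Z_n+R_n(x)$, where
\[
Z_n=\int f'(e/p_{x_0})\,d(E_n-E)-\int f'(v/p_s)\,d(V_n-V).
\]
The remainder $R_n$ is $O_P(n^{-1/2})$ uniformly on $K$. It is $o_P(n^{-1/2})$ uniformly on any sequence of balls shrinking to $x_0$.

By Appendix~\ref{app:cons}, the two integrands in $Z_n$ have the same law under $E$ and $V$, respectively. Hence $\sqrt nZ_n$ is asymptotically normal with covariance $\Lambda/(1-\lambda_0)+\Lambda/\lambda_0$.

The argument for (i) gives $\hat x-x_0=O_P(n^{-1/2})$. Put $x^*=x_0-J^+Z_n$, which lies in $K$ with probability tending to one. From $|\hat\Delta(\hat x)|\le|\hat\Delta(x^*)|$ we get
\[
|J(\hat x-x_0)+Z_n|^2\le|J(x^*-x_0)+Z_n|^2+o_P(1/n).
\]
The vector $J(x^*-x_0)+Z_n$ is orthogonal to the range of $J$. Therefore $|J(\hat x-x^*)|^2=o_P(1/n)$, which proves (ii).
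\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{app:neg}

We use Moser's theorem \cite{moser}: on a closed connected manifold, any two smooth positive measures of equal mass are related by a diffeomorphism. When its generating vector field is obtained from the Poisson equation, this diffeomorphism depends smoothly on parameters and is the identity when the measures agree.

Write $\pi_a=\pi_\beta(a\mid s_0,\cdot)$. By D2, every nonzero linear combination of $\pi_1$ and $\pi_2$ has exactly two critical points, both nondegenerate. Those of $\pi_a$ lie near $\pm b_a$, so no two of the $\pi_a$ share a critical point. Each level set of $\pi_a$ strictly between its extreme values is a $(d-1)$-sphere, which is connected because $d\ge2$.

Each such level set contains a point where $d\pi_1$ and $d\pi_2$ are linearly independent. Otherwise both functions would be constant on it, and some nonzero combination of them would have a critical point on it. That combination would also have a critical point on each side of the level set, giving three in total.

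\begin{proof}[Proof of (i)]
Consider parameters $\tau=(s,x_1,x_2)$ near $\tau_0=(s_0,T_1(s_0),T_2(s_0))$, and put $x_0=s$. Call $\tau$ \emph{true} if $x_a=T_a(s)$ for all $a$. We construct diffeomorphisms $\Phi_a$ and positive functions $\bar\pi_a$ such that
\begin{equation}\label{eq:goal}
\sum_a\bar\pi_a=1,\qquad(\Phi_a)_\#\mu=P_{x_a},\qquad(\Phi_a)_\#(\bar\pi_a\mu)=c(s,a)E_{s,a}.
\end{equation}
Every object below is smooth jointly in $\tau$ and its argument, and every correction vanishes at true parameters. We shrink the neighborhood of $\tau_0$ whenever needed.

\emph{Step 1: make the functions sum to one.} Define
\[
L_a=c(s,a)\,\frac{dE_{s,a}}{dP_{x_a}}\circ F_{x_a},\qquad\eta=\sum_aL_a-1 .
\]
Then $\int\eta\,d\mu=0$. At true parameters, $L_a=\pi_\beta(a\mid s,\cdot)$ and $\eta=0$.

Fix small disjoint closed neighborhoods $O_a$ of the critical sets of the $\pi_a$. Choose smooth functions $\chi_a$ with $\sum_a\chi_a=1$ and $\chi_a=0$ on $O_a$. Choose a smooth $\chi$ that vanishes on every $O_a$ and has $\int\chi\,d\mu=1$. Set
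\[
G_a=L_a-\chi_a\eta+\chi\int\chi_a\eta\,d\mu .
\]
The $G_a$ are positive and sum to one. Also $\int G_a\,d\mu=\int L_a\,d\mu$, and $G_a=L_a$ on $O_a$.

For $t\in[0,1]$, the function $L_{a,t}=L_a+t(G_a-L_a)$ has exactly two critical points, both interior to $O_a$. The vector field
\[
-(G_a-L_a)\,\nabla L_{a,t}/|\nabla L_{a,t}|^2,
\]
extended by zero on $O_a$, is therefore smooth, and $L_{a,t}$ is constant along its trajectories. Its time-one flow $\Gamma_a$ satisfies $G_a\circ\Gamma_a=L_a$ and is the identity on $O_a$. Put $\mu_a=(\Gamma_a)_\#\mu$.

\emph{Step 2: find one measure under which all three functions have the right laws.} The measure $\mu_a-\mu$ vanishes on $O_a$. Its image under $G_a$ thus has a smooth density, supported in a fixed compact interval $I_a$ strictly between the extreme values of $\pi_a$. This density has integral zero. Its first moment is also zero, because
\[
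\int G_a\,d\mu_a=\int L_a\,d\mu=\int G_a\,d\mu .
\]
It therefore equals $\psi_a''$ for a smooth function $\psi_a$ supported in $I_a$.

Fix an action $a'\ne a$. By the observation preceding the proof, we can cover $I_a$ by finitely many open intervals $J_i$ with the following property. There is a chart with coordinates $(t_1,t_2,y)$, where $t_1=G_a$, $t_2=G_{a'}$, and $y\in\R^{d-2}$, whose range contains a fixed box $J_i\times B_i$ for all $\tau$ near $\tau_0$. Choose $\kappa_i\in C_c^\infty(J_i)$ summing to one on $I_a$, and $\omega_i\in C_c^\infty(B_i)$ with integral one. Let $\beta_a$ be the sum over $i$ of the signed measures
\[
\partial_{t_1}(\partial_{t_1}-\partial_{t_2})\bigl[(\kappa_i\psi_a)(t_1)\,\omega_i(t_2,y)\bigr]\,dt_1\,dt_2\,dy .
\]
The differential operator annihilates functions of $t_2$ and functions of $1-t_1-t_2$. Integration by parts shows that the image of $\beta_a$ under $G_a$ has density $\psi_a''$, while its images under the other two functions vanish.

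Hence $\mu^*=\mu+\sum_a\beta_a$ is a smooth positive probability measure for $\tau$ near $\tau_0$, and
\[
(G_a)_\#\mu^*=(G_a)_\#\mu_a\qquad\text{for }a=0,1,2 .
\]
The measures $\mu^*$ and $\mu_a$ agree near the critical points of $G_a$, since none of the charts contains such a point.

\emph{Step 3: construct the maps.} By the coarea formula, $\mu^*$ and $\mu_a$ induce smooth positive measures of equal mass on each regular level set of $G_a$. Apply Moser's theorem on each of these spheres. The resulting maps are the identity on levels near the two extremes. They therefore form a diffeomorphism $H_a$ of $\Omega$ with $G_a\circ H_a=G_a$ and $(H_a)_\#\mu^*=\mu_a$. Moser's theorem on $\Omega$ gives a diffeomorphism $M$ with $M_\#\mu=\mu^*$. Define
\[
\Phi_a=F_{x_a}\circ\Gamma_a^{-1}\circ H_a\circ M,\qquad\bar\pi_a=G_a\circ M .
\]
The four factors of $\Phi_a$ act successively on pairs of measures:
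\[
(\mu,\bar\pi_a\mu)\mapsto(\mu^*,G_a\mu^*)\mapsto(\mu_a,G_a\mu_a)\mapsto(\mu,L_a\mu)\mapsto\bigl(P_{x_a},c(s,a)E_{s,a}\bigr).
\]
This proves \eqref{eq:goal}. At true parameters, $\Phi_a=F_{x_a}$ and $\bar\pi_a=\pi_\beta(a\mid s,\cdot)$.

\emph{Step 4: assemble the model.} Choose $N$ small. For $\bar T$ as in the theorem, $T_a^{-1}\circ\bar T_a$ is a diffeomorphism that is the identity outside $N$. So $\bar T_a$ maps $N$ bijectively onto $T_a(N)$. For $s\in N$, take $\tau=(s,\bar T_1(s),\bar T_2(s))$ and set
\[
\bar F_{\bar T_a(s)}=\Phi_a,\qquad\bar\pi_\beta(a\mid s,\cdot)=\bar\pi_a .
\]
Keep $F$ and $\pi_\beta$ elsewhere. By D1, no $\bar F_x$ is defined twice. The model is smooth, because the same formulas reproduce $F$ and $\pi_\beta$ just outside $N$.

By \eqref{eq:goal}, every $P_x$ is unchanged, and so is the law of the unlogged record at each $s\in N$. States in $\mathcal S_0\setminus N$ use no modified map, by D1. At states outside $\mathcal S_0$ the policy ignores the noise, so the law of the record depends on $F$ only through the $P_x$.
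\end{proof}

\begin{proof}[Proof of (ii)]
We use the construction behind Manski's bounds \cite{manski}. For $s\in N$, draw $A$ with probabilities $c(s,\cdot)$. Given $A$, draw $Y_0\sim V_{s,A}$. For $a=1,2$, draw $Y_a\sim E_{s,a}$ if $A=a$, and otherwise draw $Y_a$ from
\[
\frac{P_{\bar T_a(s)}-c(s,a)E_{s,a}}{1-c(s,a)} .
\]
This is a probability measure when $\bar T$ is close to $T$. Indeed, $c(s,a)\,dE_{s,a}/dP_{T_a(s)}$ takes the same values as $\pi_\beta(a\mid s,\cdot)$, and these are bounded away from one by compactness. By construction, $Y_a\sim P_{\bar T_a(s)}$ for each $a$.

Append an independent uniform variable $\omega$ to the noise, and realize $(A,Y_0,Y_1,Y_2)$ as a Borel function of $(s,\omega)$. For $s\in N$, let the policy propose $A$ and let $\bar F_{\bar T_a(s)}$ return $Y_a$. Keep the model unchanged elsewhere. This preserves every $P_x$, and it preserves $c$, $V$, and $E$ on $N$. The other states are handled as in Step 4.
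\end{proof}

\end{document}
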